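# Lie Brackets Decide How Much Interaction Order-Optimal One-Bit Estimation Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar mean can be estimated optimally from one bit per sample without interaction. We determine how far this extends. Each agent privately holds one observation from an identifiable real-analytic regression model with $d$ parameters and finitely many agent types. The noise has scale $\sigma$ and a finite $k$-th moment, $k>1$. To every analytic target we attach a *depth* in $\{1,\dots,d,\infty\}$, computed from the regression function by kernels, Lie brackets, and intersections. For small noise, and away from a null set of singular parameters, the depth is exactly the number of rounds that order-optimal estimation requires. With that many rounds, accuracy of order $\sigma$ costs $\Theta(\log(1/\sigma))$ samples. With one round fewer it costs $\sigma^{-\Omega(1)}$, for arbitrary measurable queries.

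Thus either $d$ rounds suffice or $\Omega(\log\log(1/\sigma))$ rounds are necessary, and both bounds are attained. With one agent type, interaction is unnecessary precisely when one noiseless observation locally determines the target. Otherwise polylogarithmic sample size takes $\Theta(\log(1/\sigma)/\log\log(1/\sigma))$ rounds. The upper bounds iterate modulo refinement. The lower bounds treat the response probability of a query as a generalized Radon transform, which smooths every direction generated by the brackets.

## 1 Introduction

Suppose a center wants to estimate a parameter and each agent sends it one bit. How many batches of queries does it need before further feedback stops reducing the sample size?

For a scalar mean under a finite moment, one batch is enough. This was asked by Lau and Scarlett (2026a) and proved by Dewasurendra (2026), Hu and Zhong (2026), Lau and Scarlett (2026c), and Miao (2026). These protocols prepare refinement queries for all locations and let the decoder select the useful ones. Dewasurendra closes by asking when such selection can substitute for interaction in multivariate and structured problems.

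We answer this question for analytic regression models of fixed dimension. When selection cannot substitute for interaction, we also count the rounds.

Two examples suggest the answer. First, let each agent observe a noisy tone

$$Y=\theta_1\big(\cos(\theta_2+\theta_3X),\ \sin(\theta_2+\theta_3X)\big)+\xi$$

at a private time $X$. The amplitude is essentially the mean of $|Y|$, so it needs one round. No agent can compute the frequency $\theta_3$, and it turns out that no bounded number of rounds is optimal for it.

Second, let some agents observe $\theta_1+\xi$ and others observe $\theta_2+X\theta_1+\xi$. After one round the center can announce $\theta_1$, and the second group can then compute $\theta_2$. It turns out that the announcement is unavoidable, although the decoder could have learned $\theta_1$ from a single batch.

Both examples suggest a greedy rule: in each round, collect everything that some type of agent can compute from its own observation and the earlier announcements. Our main theorem says that this rule uses the minimum number of rounds in every analytic model.

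Our contributions are:

1. An exact formula for the number of rounds needed to attain the fully interactive sample complexity, in every moment regime.
2. A gap theorem. That number is at most $d$ or at least of order $\log\log(1/\sigma)$, and neither bound can be improved.
3. A dichotomy for models with one agent type. Either one round is optimal, or the polynomial cost of using only $R$ rounds has exponent $\Theta(1/R)$.

**Relation to prior methods.** Our scalar subroutine is the modulo telescope of Dewasurendra (2026), with the threshold identity used by Mayekar et al. (2021) and Miao (2026). Our smoothing lemma adapts the iterated-flow argument of Christ et al. (1999). Its scale-uniform version uses the coordinates of Nagel et al. (1985), treated as in Tao and Wright (2003). We prove the versions we need. The new content is the depth and the matching bounds that identify it with round complexity.

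## 2 Model and Main Results

Let $\Omega\subset\mathbb R^d$ be open and connected, and let $\mathcal X=[0,1]^q$. Each agent privately observes an independent copy of $(J,X,Y)$, where $J\in\{1,\dots,m\}$ is its type, $X\in\mathcal X$, and

$$Y=f_J(X,\theta)+\xi\in\mathbb R^\ell,\qquad \mathbb E[\xi\mid J,X]=0,\qquad \mathbb E[|\xi|^k\mid J,X]\le\sigma^k. \tag{1}$$

We assume the following.

- Each $f_j$ is known and real analytic on $\mathcal X'\times\Omega$, for an open box $\mathcal X'\supset\mathcal X$.
- Distinct $\theta\in\Omega$ give distinct tuples of functions $(f_j(\cdot,\theta))_j$.
- The design is known: $\mathbb P\{J=j,X\in dx\}=w_j(x)\,dx$, with each $w_j$ bounded above and away from zero.

The noise law is otherwise unknown. The target is $\psi(\theta)$, for a nonconstant analytic $\psi:\Omega\to\mathbb R$.

In each round, the center chooses a batch of fresh agents and a Borel query $(j,x,y)\mapsto\{0,1\}$ for each. It may use public randomness and all bits from earlier rounds. One round means fully nonadaptive.

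Let $n_R$ be the least total number of agents with which an $R$-round protocol guarantees $\mathbb P\{|\widehat\psi-\psi(\theta)|>\epsilon\}\le\delta$ for all $\theta$ in a given set $\Theta$ and all noise laws in (1). Let $n_\infty$ be the same quantity with unlimited rounds. The scalar refinement rate is

$$\mathfrak r_k(\sigma,\epsilon,\delta)=\log(1/\delta)\cdot\begin{cases}(\sigma/\epsilon)^2,&k>2,\\ (\sigma/\epsilon)^2\log(\sigma/\epsilon),&k=2,\\ (\sigma/\epsilon)^{k/(k-1)},&1<k<2.\end{cases}$$

**Depth.** We use *generic* to mean outside the zero set of a nonzero analytic function. Put $G_0(\theta)=\mathbb R^d$. At generic points define

$$\begin{aligned}N_{r,j}(x,\theta)&=G_{r-1}(\theta)\cap\ker\partial_\theta f_j(x,\theta),\\ F_{r,j}&=\mathrm{Lie}\{N_{r,j}(x,\cdot):x\in\mathcal X\},\\ G_r&=F_{r,1}\cap\dots\cap F_{r,m}.\end{aligned}\tag{2}$$

Here $\mathrm{Lie}$ is the span of the vector fields that generate the given subspaces, together with their iterated brackets. Informally, $G_{r-1}$ holds the directions still unknown before round $r$, and $N_{r,j}$ holds those among them that one agent cannot see. Set

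$$\operatorname{dep}(\psi)=\min\{r:\ d\psi\text{ vanishes identically on }G_r\},\qquad\min\emptyset=\infty.$$

The $G_r$ decrease and stop changing at the first repetition, so a finite depth is at most $d$. Appendix A makes (2) precise. It also defines the regular set $\Omega_{\rm reg}$, the complement of the zero set of one nonzero analytic function.

Fix any compact $\Theta\subset\Omega_{\rm reg}$ with nonempty interior. Constants may depend on the model, $\psi$, $\Theta$, and $k$, but not on $\sigma,\epsilon,\delta$, or $R$.

**Theorem 1 (Depth equals round complexity).** *There are $c,C>0$ and $\gamma\in(0,1)$ such that the following hold for $0<\sigma\le c$, $0<\epsilon\le c\sigma$, and $0<\delta\le1/8$.*

*(a) $n_\infty\asymp\log(1/\sigma)+\mathfrak r_k(\sigma,\epsilon,\delta)$.*

*(b) If $R\ge\operatorname{dep}(\psi)$ and $\epsilon\ge C\sigma^{\min\{k,2\}}$, then $n_R\asymp n_\infty$.*

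*(c) If $1\le R<\operatorname{dep}(\psi)$, then $n_R\ge c\,\epsilon^{-\gamma^R}$.*

Call $\epsilon=c\sigma$, $\delta=1/8$, $\sigma\to0$ the *noise-level regime*. There the sample sizes in (b) and (c) are exponentially far apart. More generally, the depth is the exact round complexity whenever $n_\infty=\sigma^{-o(1)}$.

**Theorem 2 (One type).** *Let $m=1$. If $\nabla\psi(\theta)$ lies in the row space of $\partial_\theta f(x,\theta)$ for generic $(x,\theta)$, then $\operatorname{dep}(\psi)=1$. Otherwise $\operatorname{dep}(\psi)=\infty$, and in the parameter range of Theorem 1, for every $R\ge2$,*

$$c\,\epsilon^{-c/R}\le n_R\le CR\,\sigma^{-C/R}\log(R/\delta)+C\,\mathfrak r_k(\sigma,\epsilon,\delta).$$

*The upper bound holds for every $m$ and every target.*

The row-space condition says that $\psi(\theta)=T(x,f(x,\theta))$ near generic points, for some smooth $T$.

**Corollary 3 (Local sample size).** *Suppose each agent holds $N$ observations, with independent covariates, from a one-type model with scalar response. Then every target has depth one if $N\ge d$, and infinite depth if $N<d$.*

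So even one coordinate of $\theta$ needs unboundedly many rounds until each agent can locally identify all of $\theta$.

**Theorem 4 (The gap is sharp).**

*(a) If $f_1=\theta_1$ and $f_j=\theta_j+x\theta_{j-1}$ for $2\le j\le d$, then $\operatorname{dep}(\theta_r)=r$.*

*(b) Let $d=m=3$ and $\Theta\subset[-1/4,1/4]^3$. With indices modulo three, let*

$$f_j(x,\theta)=(\theta_{j+1}-x\theta_j,\ \theta_{j+2}-x\theta_j^2/2). \tag{3}$$

*For every target, $\Theta(\log\log(1/\sigma))$ rounds are necessary and sufficient for $n_R=O(n_\infty)$ in the noise-level regime.*

## 3 Related Work and the Missing Step

**One-bit estimation.** Lau and Scarlett (2026b) found the interactive rate for a scalar mean. The four papers cited in the introduction attain it in one round. That problem is the case $d=m=1$, $f(x,\theta)=\theta$ of (1), with the search range scaled to one. Kipnis and Duchi (2022) study the effect of interaction on asymptotic constants in location families. Chen et al. (2023) and Hill and Slawski (2026) analyze regression from specific one-bit quantizers.

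**Separations.** Dagan and Feldman (2020) show that noninteractive learning of certain linear predictors needs exponentially many samples in high dimension. Acharya et al. (2022) prove a logarithmic gap for sparse means. Joseph et al. (2019) separate forms of interaction under local privacy. These results concern particular families of growing dimension or alphabet. Our separations occur with two parameters, and the criterion applies to every model of the form (1).

**Structural criteria.** Abelson (1980) and Luo and Tsitsiklis (1994) use differential conditions to bound communication when messages are smooth real functions. For one type, the targets of depth one are a local analytic counterpart of the common part of Gács and Körner (1973).

**Why a differential argument is not enough.** A one-bit query need not be smooth. It can hash the data at any resolution, and the optimal scalar protocols do so. A lower bound must show that averaging over the private covariate destroys this fine structure, for every query and after earlier rounds have narrowed the search.

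Table 1: Rounds needed for polylogarithmic sample size in the noise-level regime. Here $L=\log(1/\sigma)$.

| Problem | Rounds | Source |
|---|---|---|
| Scalar mean | $1$ | Dewasurendra (2026) and concurrent work |
| Any model, depth $r<\infty$ | exactly $r$ | Theorem 1 |
| Any model, infinite depth | $\Omega(\log L)$ and $O(L/\log L)$ | Theorems 1 and 2 |
| Model (3) | $\Theta(\log L)$ | Theorems 1 and 4 |
| One type, infinite depth | $\Theta(L/\log L)$ | Theorem 2 |

## 4 Peeling One Layer per Round

**Readable coordinates.** By the Frobenius theorem, there are local maps $h_r$ and $g_{r,j}$ whose differentials have kernels $G_r$ and $F_{r,j}$. The definitions in (2) give

$$g_{r,j}(\theta)=T_{r,j}\big(x,h_{r-1}(\theta),f_j(x,\theta)\big),\qquad h_r=H_r(g_{r,1},\dots,g_{r,m}), \tag{4}$$

for $x$ in a small box $\mathcal P_{r,j}$. Once $h_{r-1}(\theta)$ is announced, a constant fraction of agents hold noisy copies of $g_{r,j}(\theta)$.

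**Protocol at a glance.** In round $r$:

1. The center announces its estimate $\widehat h_{r-1}$.
2. Agents of type $j$ with $X\in\mathcal P_{r,j}$ compute $T_{r,j}(X,\widehat h_{r-1},Y)$ and answer nonadaptive scalar queries about it.
3. The center decodes the means and applies $H_r$.

After $\operatorname{dep}(\psi)$ rounds, the target is a function of $h_r$. The identities (4) are local, so finitely many copies of the protocol run in parallel. The decoder selects one using a coarse estimate of $\theta$.

## 5 Why No Query Reads Anything Else

For a query $\varphi$, agents of type $j$ contribute

$$p_j(\theta)=\int\varphi(j,x,f_j(x,\theta))\,w_j(x)\,dx \tag{5}$$

to the noiseless response probability $p_\varphi=\sum_jp_j$. For each $x$, the integrand is constant along $N_{r,j}(x,\cdot)$ and may be arbitrarily rough in other directions. The average over $x$ is much more regular. On each leaf of $F_{r,j}$, Lemma 10 gives

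$$\int|p_j(t+h)-p_j(t)|\,dt\le C|h|^a,$$

with $a>0$ and $C$ independent of $\varphi$. Hence $p_\varphi$ barely changes, on average, under a small move along $G_r=\bigcap_jF_{r,j}$.

We draw the parameter in $R+1$ steps of rapidly decreasing size, with step $r+1$ moving along $G_r$. Round $r$ can then be simulated from the first $r$ steps. The last step stays hidden, and it changes $\psi$ whenever $R<\operatorname{dep}(\psi)$.

In general, each step size must be a fixed power of the previous one. This gives the exponent $\gamma^R$. With one type, the smoothing estimate survives an anisotropic rescaling adapted to the brackets. The step sizes can then decrease geometrically, which gives the exponent $c/R$.

## 6 Discussion

In small-noise analytic regression, decoder-side selection replaces interaction exactly for the targets that are functions of quantities individual agents can compute. It cannot pass one group's knowledge to another group. Each such transfer costs a round.

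The theorems fix the model and do not track dependence on $d$. They exclude singular parameters, and the exponents in the polynomial bounds are not optimized. The restriction on $\epsilon$ in Theorem 1(b) comes from the bias of a nonlinear $T_{r,j}$, and it is unnecessary when each $f_j$ is linear in $\theta$. For several types and infinite depth, we have found the two extreme growth rates of the round complexity. We do not know which intermediate rates occur.

---

The appendices contain the full proofs. The constants $c$ and $C$ may change from line to line.

## A Geometry and Algebra

**The recursion.** Let $\mathbb K$ be the field of quotients of analytic functions on $\Omega$. We regard $G_r$ and $F_{r,j}$ as $\mathbb K$-subspaces of $\mathbb K^d$. Each has a basis of analytic vector fields, and its value at $\theta$ is the span of that basis. Wherever the basis is pointwise independent, every analytic field in the subspace is a combination of it with analytic coefficients.

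Let the columns of $V(\theta)$ be a basis of $G_{r-1}$, and put $M_{r,j}(x,\theta)=\partial_\theta f_j(x,\theta)V(\theta)$. Apply Cramer's rule to the minors whose order is the maximal rank of $M_{r,j}$. This gives finitely many analytic vectors that always lie in $\ker M_{r,j}$ and span it wherever the rank is maximal. Multiplying them by $V$ gives fields $W_1,\dots,W_I$.

For $z=(x,\alpha)\in[0,1]^{q+I}$, write

$$W(z,\theta)=\sum_i\alpha_iW_i(x,\theta),\qquad\text{so that}\qquad\partial_\theta f_j(x,\theta)\,W(z,\theta)\equiv0. \tag{6}$$

Define $F_{r,j}$ as the $\mathbb K$-span of the fields $W(z,\cdot)$ and their iterated brackets. Choose its basis among these fields.

By the Leibniz rule and induction, all $F_{r,j}$ and $G_r$ are closed under brackets, and

$$G_r\subset F_{r,j}\subset G_{r-1}.$$

Any analytic family lying generically in $N_{r,j}$ lies in $F_{r,j}$ for every $x$, by continuity. So the definition does not depend on the choices made. The recursion is stationary after step $d+1$, and only finitely many objects arise.

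**The regular set.** Each of the following conditions holds for generic $\theta$.

- **(R1)** All chosen bases are independent at $\theta$, and $G_r(\theta)=\bigcap_jF_{r,j}(\theta)$.
- **(R2)** $M_{r,j}(x_{r,j},\theta)$ has maximal rank, for suitable fixed interior points $x_{r,j}$ of $\mathcal X$.
- **(R3)** The gradients $\nabla_\theta f^{(l)}(x_l,\theta)$, $1\le l\le d$, are independent. Here the $x_l$ are suitable fixed points, and each $f^{(l)}$ is a suitable scalar component of some $f_{j_l}$.

Conditions (R1) and (R2) say that finitely many analytic matrices attain their rank over $\mathbb K$. If no choice satisfied (R3) generically, a nonzero analytic field would annihilate every $f_j(x,\cdot)$. Its flow would contradict identifiability.

Let $\Omega_{\rm reg}$ be the set where a product of minors witnessing (R1)–(R3) is nonzero.

**Charts.** On $\Omega_{\rm reg}$, the distributions above are involutive and have constant rank. The analytic Frobenius theorem gives local analytic submersions $h_r$ and $g_{r,j}$ with $\ker dh_r=G_r$ and $\ker dg_{r,j}=F_{r,j}$. For a nested chain of such distributions, first integrals of a larger one are also first integrals of a smaller one. Extending them successively gives one analytic chart in which every member of the chain is spanned by coordinate fields.

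**Lemma 5 (Factorization).** *Near each point of $\Omega_{\rm reg}$, the identities (4) hold with smooth compactly supported $T_{r,j}$ and $H_r$, and with boxes $\mathcal P_{r,j}$ of positive volume. If $r=\operatorname{dep}(\psi)<\infty$, then locally $\psi$ is a smooth compactly supported function of $h_r$.*

*Proof.* Suppose $\Xi$ has constant rank near a point and $\ker d\Xi\subset\ker dg$ there. In the coordinates of the constant rank theorem, $\Xi(u,v)=(u,0)$ and $g$ does not depend on $v$. Thus $g=T\circ\Xi$ locally, and a cutoff makes $T$ compactly supported.

Apply this to $\Xi(x,\theta)=(x,h_{r-1}(\theta),f_j(x,\theta))$ with $x$ near $x_{r,j}$. The kernel of $d\Xi$ is $\{0\}\times N_{r,j}(x,\theta)$. By (R2), it has constant dimension and lies in $\{0\}\times F_{r,j}$. This gives $T_{r,j}$.

The other two claims follow by taking $\Xi=(g_{r,j})_j$, using (R1), and by taking $\Xi=h_r$. $\square$

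## B Protocols

The first lemma is the known scalar result, modified to allow agents who have nothing to report.

**Lemma 6 (Scalar subroutine).** *Let $E$ be an event, determined by an agent's sample, with known probability $\pi>0$. Given $E$, let a statistic $V$ have mean $\mu\in[-\lambda,\lambda]$ and $k$-th central moment at most $\varsigma^k$, where $\varsigma\le\lambda$. For $\epsilon\le\varsigma/2$ and $\delta\le1/2$, one round with*

$$C_{k,\pi}\{\log(\lambda/\varsigma)+\mathfrak r_k(\varsigma,\epsilon,\delta)\}$$

*agents estimates $\mu$ within $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Agents outside $E$ answer zero. Expectations involving $V$ are conditional on $E$.

*Localization.* For each query, shift a grid of width $8\varsigma$ uniformly and label its cells with independent fair bits. Let $Q(v)$ be the label of the cell containing $v$, and ask for $Q(V)$. The answer multiplied by $2Q(v)-1$ has mean

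$$\frac\pi2\,\mathbb E\Big(1-\frac{|V-v|}{8\varsigma}\Big)_+.$$

The expectation is at least $3/4$ if $|v-\mu|\le\varsigma$, and at most $1/8$ if $|v-\mu|\ge8\varsigma$. Maximize the empirical version over a $\varsigma$-net of $[-\lambda,\lambda]$. By Hoeffding's inequality, $O(\pi^{-2}\log(\lambda/(\varsigma\delta)))$ agents give $\bar v$ with $|\bar v-\mu|\le8\varsigma$, except with probability $\delta/2$.

*Refinement.* Put $P_i=100\cdot2^i\varsigma$ for $0\le i\le L$. One of the lattices $P_i(\mathbb Z+s)$, $s\in\{0,1/3,2/3\}$, is at distance at least $P_i/3$ from $\bar v$. It is then at distance at least $P_i/4$ from $\mu$, and $\mu$ and $\bar v$ share a cell. Let $\lfloor v\rfloor_i$ round down to this lattice. Define

$$D_0(v)=v-\lfloor v\rfloor_0,\qquad D_i(v)=\lfloor v\rfloor_{i-1}-\lfloor v\rfloor_i.$$

Then $|D_i|\le P_i$ and $\sum_iD_i(v)=v-\lfloor v\rfloor_L$. Each $D_i$ is one of at most nine functions fixed in advance, and we query all of them.

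Draw a public $U$ uniform on $[-P_i,P_i]$. Ask one agent whether $D_i(V)\ge U$ and another whether $D_i(V)<U$. From their answers $b^+$ and $b^-$, form

$$Z_i=\frac{2P_i}{\pi}\Big(b^+\mathbf 1\{U>D_i(\bar v)\}-b^-\mathbf 1\{U\le D_i(\bar v)\}\Big).$$

Then $\mathbb EZ_i=\mathbb ED_i(V)-D_i(\bar v)$ and $\mathbb EZ_0^2\le CP_0^2$. For $i\ge1$,

$$\mathbb EZ_i^2\le CP_i^2\,\mathbb P\{D_i(V)\ne D_i(\bar v)\}\le CP_i^2\,\mathbb P\{|V-\mu|\ge P_i/8\}.$$

Put $\kappa=\min\{k,3\}$ and $\nu=\varsigma/\epsilon$. Average $n_i=\lceil C'\nu^22^{i(2-\kappa)}\rceil$ copies of $Z_i$, sum over $i$, and add $\bar v$. The bias is at most

$$\mathbb E\big|\lfloor V\rfloor_L-\lfloor\bar v\rfloor_L\big|\le5\,\mathbb E\big[|V-\mu|\mathbf 1\{|V-\mu|\ge P_L/4\}\big]\le C\varsigma^\kappa P_L^{1-\kappa}.$$

This is at most $\epsilon/2$ for a suitable $2^L\asymp\nu^{1/(\kappa-1)}$. The variance is at most

$$\frac{C\epsilon^2}{C'}\Big(1+\mathbb E\sum_i2^{i\kappa}\mathbf 1\{|V-\mu|\ge2^i\varsigma\}\Big)\le\frac{\epsilon^2}{16}$$

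for large $C'$, since the inner sum is $O(|V-\mu|^\kappa/\varsigma^\kappa)$. Take the median of $O(\log(1/\delta))$ repetitions. Summing the $n_i$ gives the three cases of $\mathfrak r_k$. $\square$

**Lemma 7 (Local to global).** *For every fixed $\varrho>0$ and all small $\sigma$, one round with $O(\log(1/\delta))$ agents finds $\bar\theta\in\Theta$ with $|\bar\theta-\theta|<\varrho$, with probability at least $1-\delta$. It therefore suffices to prove our upper bounds on a fixed neighborhood of each point of $\Theta$.*

*Proof.* The function

$$\mathcal L(\theta,\theta')=\mathbb E\min\{1,|f_J(X,\theta)-f_J(X,\theta')|\}$$

is continuous and vanishes only on the diagonal. So on $\Theta^2$ it is at least some $4b>0$ when $|\theta-\theta'|\ge\varrho$. Choose a finite subset of $\Theta$ that contains, for each $\theta$, a point $\theta'$ with $\mathcal L(\theta,\theta')\le b$.

For each such $\theta'$, estimate $\mathbb E\min\{1,|Y-f_J(X,\theta')|\}$ within $b/2$ using uniformly dithered bits. Noise changes this mean by at most $\sigma\le b/2$. The empirical minimizer $\bar\theta$ has $\mathcal L(\theta,\bar\theta)\le3b$, which proves the first claim.

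For the second, cover $\Theta$ by finitely many of the neighborhoods. Choose $\varrho$ so that every $\varrho$-ball centered in $\Theta$ lies in one of them. Run all local protocols alongside this test, and select one at the end. $\square$

**Lemma 8 (Peeling).** *Under the hypotheses of Theorem 1(b) with finite $R$, we have $n_R\le C\{\log(1/\sigma)+\mathfrak r_k\}$.*

*Proof.* Work on a neighborhood from Lemma 5. Let $\Delta_r=|\widehat h_r-h_r(\theta)|$, with $\Delta_0=0$. Condition on the earlier rounds and suppose $\Delta_{r-1}\le\sigma$. On the event $E=\{J=j,X\in\mathcal P_{r,j}\}$, Taylor's theorem gives

$$T_{r,j}(X,\widehat h_{r-1},Y)=g_{r,j}(\theta)+\partial_yT_{r,j}\,\xi+O\big(\Delta_{r-1}+\min\{|\xi|,|\xi|^2\}\big).$$

The derivative is evaluated at $(X,h_{r-1}(\theta),f_j(X,\theta))$, so the linear term has mean zero. The statistic is therefore bounded, has $k$-th central moment $O(\sigma^k)$, and has bias $O(\Delta_{r-1}+\sigma^{\min\{k,2\}})$.

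Apply Lemma 6 to every coordinate and type, with accuracy $\epsilon'$ and failure probability $\delta/C$. Then apply the Lipschitz map $H_r$. On success,

$$\Delta_r\le C\big(\Delta_{r-1}+\sigma^{\min\{k,2\}}+\epsilon'\big).$$

There are at most $d$ rounds, so every $\Delta_r$ is $O(\sigma^{\min\{k,2\}}+\epsilon')$. Take $\epsilon'$ to be a small multiple of $\epsilon$, and take the constant in Theorem 1(b) large. Then $\Delta_r\le\sigma$ throughout, and the final error in $\psi$ is at most $\epsilon$. $\square$

If each $f_j$ is linear in $\theta$, the subspaces $G_r$ and $F_{r,j}$ are constant. We may then take $T_{r,j}$ linear in its last two arguments, and the term $\sigma^{\min\{k,2\}}$ disappears.

**Lemma 9 (Recentering).** *In every model, $n_\infty\le C\{\log(1/\sigma)+\mathfrak r_k\}$, and the upper bound of Theorem 2 holds.*

*Proof.* Let $E_l$ be the event that $J=j_l$ and $X$ lies in a small box around the point $x_l$ of (R3). For small enough boxes, the $d$ functions $\mathbb E[f^{(l)}(X,\theta)\mid E_l]$ form a local coordinate system. We use these coordinates, on a closed cube $\mathcal Q$ of diameter at most one in the supremum norm $\|\cdot\|$. After shrinking the boxes and the cube, on $E_l$ we have

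$$\big|f^{(l)}(X,\theta)-f^{(l)}(X,\bar\theta)-(\theta-\bar\theta)_l\big|\le\|\theta-\bar\theta\|/100\qquad(\theta,\bar\theta\in\mathcal Q). \tag{7}$$

Let $Y^{(l)}$ be the response component matching $f^{(l)}$. Given $E_l$, the residual $S_l=Y^{(l)}-f^{(l)}(X,\bar\theta)$ has mean exactly $(\theta-\bar\theta)_l$. If $\|\theta-\bar\theta\|\le\rho$ and $\sigma\le\rho$, Lemma 6 applies to it with $\lambda=\varsigma=2\rho$. All estimates are projected onto $\mathcal Q$.

In particular, once $\|\theta-\bar\theta\|\le200\sigma$, one more round with $O(\mathfrak r_k)$ agents finishes the task. It remains to reach this accuracy.

*With $R$ rounds.* Put $\omega=\max\{2,\sigma^{-1/(R-1)}\}$. One round with $C\omega^C\log(R/\delta)$ agents replaces $\rho$ by $\max\{\rho/\omega,\sigma\}$, except with probability $\delta/(4R)$. After $R-1$ rounds, $\rho=\sigma$.

*With unlimited rounds.* We backtrack, as in Feige et al. (1994). Put $\rho_*=100\sigma$. Maintain a center $\bar\theta$ and a radius $\rho=2^i\rho_*$, initially in $[1,2)$.

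At each step, clip the residuals to $[-8\rho,8\rho]$. Use $O(1)$ dithered bits to form an estimate $\widehat s$ of their conditional means. Call the step *good* if every coordinate is accurate to $\rho/100$. We arrange that this has conditional probability at least $0.99$. Then update as follows.

- If $\|\widehat s\|>5\rho$, double $\rho$.
- Otherwise, move $\bar\theta$ to the projection of $\bar\theta+\widehat s$, and replace $\rho$ by $\max\{\rho/2,\rho_*\}$.

Write $D=\|\theta-\bar\theta\|$. Noise changes a clipped mean by at most $\rho/100$. So on a good step, (7) gives $\|\widehat s-(\theta-\bar\theta)\|\le\rho/50$ if $D\le7\rho$, and $\|\widehat s\|>6\rho$ otherwise. Consider the potential

$$\mathcal V=\log_2(\rho/\rho_*)+2\log_2\max\{1,D/\rho\}.$$

A good doubling step has $D\ge2\rho$, and a good moving step ends with $D\le\rho$. Either one replaces $\mathcal V$ by at most $(\mathcal V-1)_+$. Any step raises $\mathcal V$ by at most $2\log_212<8$.

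Run $T=\lceil C\log(1/(\sigma\delta))\rceil$ steps. The initial potential is at most $T/4$. With probability at least $1-\delta/4$, at most $T/50$ steps are bad. In that case at most $T/4+9T/50<T/2$ steps begin with $\mathcal V\ge1$. All other steps begin with $D\le200\sigma$. The coordinatewise median of the centers therefore has this accuracy. $\square$

## C Smoothing and Simulation

Write $B_b=[-b,b]^e$, where $e\ge1$.

**Lemma 10 (Smoothing).** *Let $\mathcal Z$ be a unit cube and $S$ a compact subset of a Euclidean space. Let $W(z,t;s)$ be a vector field in $t\in\mathbb R^e$, jointly analytic near $\mathcal Z\times B_2\times S$. Suppose that for each $s$, the fields $W(z,\cdot;s)$ and their iterated brackets span $\mathbb R^e$ at every point of $B_2$.*

*Then there are $a\in(0,1]$ and $C$ with the following property. Let $s\in S$, and let $\phi:\mathcal Z\times B_2\to[0,1]$ be Borel, with each $\phi(z,\cdot)$ constant along the integral curves of $W(z,\cdot;s)$. Then $p=\int\phi(z,\cdot)\,dz$ satisfies*

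$$\int_{B_1}|p(t+h)-p(t)|\,dt\le C|h|^a\qquad(h\in B_{1/4}).$$

*Consequently, for $0<\eta\le1/4$, the average $p^\eta(t)$ of $p$ over $t+B_\eta$ is $C/\eta$-Lipschitz on $B_1$, and $\|p-p^\eta\|_{L^1(B_1)}\le C\eta^a$.*

*Proof.* Multiply $W$ by a smooth cutoff that equals one on $B_{7/4}$ and is supported in the interior of $B_2$. Let $\Pi_z^\tau$ be the resulting flow on $\mathbb R^e$. Extended by zero, $\phi(z,\cdot)$ is invariant under it. Choose $\tau_0>0$ so that $e$ successive flows, each for time at most $2\tau_0$ in absolute value, cannot leave $B_{3/2}$ when started in $B_{5/4}$. All constants below are uniform in $s$.

*Step 1: remove the query.* Let $\chi$ be a smooth probability density supported in $(-\tau_0,\tau_0)$. Define bounded operators on $L^2(\mathbb R^e)$ by

$$A_zg(t)=\int\chi(\tau)\,g(\Pi_z^\tau t)\det D\Pi_z^\tau(t)\,d\tau,\qquad K=\int A_z^*A_z\,dz.$$

A change of variables gives $\langle\phi(z,\cdot),g\rangle=\langle\phi(z,\cdot),A_zg\rangle$.

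Put $u(t)=\mathbf 1_{B_1}(t)\operatorname{sign}(p(t+h)-p(t))$ and $g(t)=u(t-h)-u(t)$. The integral to be bounded equals $\langle p,g\rangle$. Also $|g|\le2$, and $g$ is supported in $B_{5/4}$. Cauchy–Schwarz, followed by Jensen's inequality for the spectral measure of $K\succeq0$, gives

$$\langle p,g\rangle^{2e}\le C\langle Kg,g\rangle^e\le C\langle K^eg,g\rangle. \tag{8}$$

Since $A_z^*g(t)=\int\chi(\tau)g(\Pi_z^{-\tau}t)\,d\tau$, the group law for flows gives

$$K^eg(t)=\iint g(\Gamma)\,b(t,\mathbf z,\boldsymbol\tau)\,d\boldsymbol\tau\,d\mathbf z,\qquad\Gamma=\Pi_{z_e}^{\tau_e}\circ\dots\circ\Pi_{z_1}^{\tau_1}(t).$$

The weight $b$ is smooth, has bounded derivatives, and is compactly supported in $\boldsymbol\tau\in(-2\tau_0,2\tau_0)^e$.

*Step 2: the Jacobian is rarely small.* Let $\Delta=\det\partial_{\boldsymbol\tau}\Gamma$, considered on the box $B_{5/4}\times\mathcal Z^e\times[-2\tau_0,2\tau_0]^e$. The trajectories stay where the cutoff is one, so $\Delta$ is analytic, jointly with $s$.

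For each $s$, it is not identically zero. This is the argument of Krener (1974). Fix $t$, and suppose the first $l<e$ flows have rank $l$ at some interior choice of times. Their local image is an $l$-dimensional submanifold. Some $W(z,\cdot;s)$ fails to be tangent to it at some point, since otherwise all brackets would be tangent. Appending that flow gives rank $l+1$. Induction from $l=0$ proves the claim.

By analyticity, at each point of the box and each $s$, some directional derivative of $\Delta$ in $(t,\mathbf z,\boldsymbol\tau)$, of finite order $N\ge0$, is nonzero. It stays bounded away from zero nearby, also for nearby $s$. For $N\ge1$, a function $F$ on an interval with $|F^{(N)}|\ge1$ satisfies $|\{|F|\le\zeta\}|\le C_N\zeta^{1/N}$ (Carbery et al., 1999). Fubini's theorem and a finite cover now give $a_0>0$ such that

$$\big|\{(t,\mathbf z,\boldsymbol\tau):|\Delta|\le2\zeta\}\big|\le C\zeta^{a_0}\qquad(\zeta>0). \tag{9}$$

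*Step 3: integrate by parts.* Let $\beta:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $[-2,2]$. Put $b_\zeta=b\,\beta(\Delta/\zeta)$ with $\zeta=|h|^{1/3}$. By (9), replacing $b$ by $b_\zeta$ changes $\langle K^eg,g\rangle$ by $O(\zeta^{a_0})$.

Fix $(t,\mathbf z)$ and a smooth $v$ with $|v|\le1$. On the support of $b_\zeta$,

$$(\nabla v)\circ\Gamma=(\partial_{\boldsymbol\tau}\Gamma)^{-\top}\nabla_{\boldsymbol\tau}(v\circ\Gamma).$$

The first derivatives of $b_\zeta(\partial_{\boldsymbol\tau}\Gamma)^{-1}$ are $O(\zeta^{-2})$. Integration by parts gives $|\int(\nabla v)(\Gamma)\,b_\zeta\,d\boldsymbol\tau|\le C\zeta^{-2}$. Applying this to translates of $v$ yields

$$\Big|\int\{v(\Gamma-h)-v(\Gamma)\}\,b_\zeta\,d\boldsymbol\tau\Big|\le C|h|\zeta^{-2}=C\zeta.$$

This bounds the total variation of a finite signed measure, so it also holds for the Borel function $u$. Hence $\langle K^eg,g\rangle\le C(\zeta^{a_0}+\zeta)$. By (8), the claim holds with $a=\min\{a_0,1\}/(6e)$.

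The $L^1$ bound for $p^\eta$ follows by averaging over $h$. Its Lipschitz bound follows from $0\le p\le1$. $\square$

**Lemma 11 (Simulation).** *Let $U_1,\dots,U_{R+1}$ be independent. Let $\theta^r\in\Theta$ be a function of $U_{\le r}$, and put $\theta=\theta^{R+1}$. Suppose that for every query $\varphi$, every $r\le R$, and every value of $U_{<r}$,*

$$\mathbb E\big[\,|p_\varphi(\theta)-p_\varphi(\theta^r)|\ \big|\ U_{<r}\big]\le\eta_r.$$

*Suppose also that, given $U_{\le R}$, every interval of length $2\epsilon$ contains $\psi(\theta)$ with probability at most $1/2$. If $n\sum_r\eta_r\le1/4$, then every $R$-round protocol with $n$ agents fails with probability at least $1/4$ at some parameter in $\Theta$.*

*Proof.* Take $\xi=0$. In the real run, all agents sample from $\theta$. In the simulated run, the agents of round $r$ sample from $\theta^r$. Given $U_{<r}$, the simulated queries of round $r$ are independent of $U_{\ge r}$.

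Give both runs the same $U$ and the same public randomness. Couple their answers maximally for as long as the transcripts agree. The probability of a first disagreement in round $r$ is at most

$$\mathbb E\sum_\varphi|p_\varphi(\theta)-p_\varphi(\theta^r)|\le n\eta_r,$$

where the sum is over the simulated queries of that round. So the runs agree with probability at least $3/4$.

Given $U_{\le R}$, the simulated output is independent of $U_{R+1}$. It is therefore correct with probability at most $1/2$. The real output is correct with probability at most $3/4$. $\square$

## D Proofs of the Main Theorems

### Proof of Theorem 1(a) and (b)

Lemmas 8 and 9 give the upper bounds. It remains to bound $n_\infty$ from below.

There are $\Omega(1/\sigma)$ parameters in $\Theta$ whose targets are more than $2\epsilon$ apart. For each value of the public randomness, a protocol has at most $2^n$ outputs. Hence $n\ge c\log(1/\sigma)$.

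The refinement term is that of Lau and Scarlett (2026b, Theorem 9). We need it in two-point form. Choose $\theta^0,\theta^1\in\Theta$ with targets more than $2\epsilon$ apart and with $\sup_{j,x}|f_j(x,\theta^1)-f_j(x,\theta^0)|\le C_0\epsilon$. Put $\nu=\sigma/(C_0\epsilon)$, which is large. Let

$$Y=f_J(X,\theta^0)+S\{f_J(X,\theta^1)-f_J(X,\theta^0)\},$$

where $S$ is independent of $(J,X)$. If $S$ has mean $i\in\{0,1\}$ and $\mathbb E|S-i|^k\le\nu^k$, this is model (1) at $\theta^i$. Every bit is a randomized query about $S$. We choose laws $\mathbb P_0,\mathbb P_1$ for $S$ as follows.

- **$k>2$.** Take Gaussians with variance $c\nu^2$. The divergence per bit is $O(\nu^{-2})$.

- **$k<2$.** Let $S=0$ under $\mathbb P_0$. Under $\mathbb P_1$, let $S=1/v$ with probability $v\asymp\nu^{-k/(k-1)}$, and $S=0$ otherwise. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2v$.

- **$k=2$.** Put $L=\lfloor\log_2\nu\rfloor$. For $1\le l\le L$, let
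 $$\mathbb P_i\{S=\pm2^l\nu\}=\frac{4^{-l}}{2L}\Big(1\pm\frac{i\,2^l}{\nu}\Big),$$
 and put the remaining mass at zero. By convexity and complementation, it suffices to consider a query set $A$ that excludes zero. If $l$ is the lowest level it meets, then
 $$|\mathbb P_1(A)-\mathbb P_0(A)|\le\frac{2^{-l}}{L\nu},\qquad\frac{4^{-l}}{2L}\le\mathbb P_0(A)\le\frac13.$$
 The chi-squared divergence of the bit from its law under $\mathbb P_0$ is at most $3/(L\nu^2)$. The same bound holds for its Kullback–Leibler divergence.

By the Bretagnolle–Huber inequality, an accurate protocol has transcript divergence at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ in each direction. The chain rule gives $n\ge c\,\mathfrak r_k$. $\square$

### Proof of Theorem 1(c)

Let $r_*=\min\{\operatorname{dep}(\psi)-1,d\}$, so that $G_{r_*}\subset G_R$. Choose an interior point of $\Theta$ at which $d\psi$ is nonzero on $G_{r_*}$. Take a chart centered there in which each $G_r$ is spanned by the first $e_r$ coordinate fields and $|\partial_1\psi|\ge c$. These choices do not depend on $R$.

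Let $U_r$ be uniform on $[-1,1]^{e_{r-1}}\times\{0\}$. Set

$$\theta^r=\sum_{i\le r}\rho_iU_i,\qquad\rho_{i+1}\le\rho_i/2,$$

where $\rho_1$ is below a small constant.

Fix $r\le R$ and a type $j$. Take a second chart $(t,s',s'')$, centered at the same point. Choose it so that the leaves of $F_{r,j}$ fix $s=(s',s'')$ and the leaves of $G_{r-1}$ fix $s''$. Scale it so that its domain contains $B_2\times S$ for a cube $S$. Only finitely many such charts are needed. For small $\rho_1$, all points under consideration lie in $B_1\times S$.

By (6), the integrand of (5) is constant along $W(z,\cdot)$, where $z=(x,\alpha)$. By (R1), these fields generate all $t$-directions. After division by $\sup w_j$, Lemma 10 applies to $p_j(\cdot,s)$, uniformly in $s$ and in the query. Let $a$ be the least of the finitely many resulting exponents.

Condition on every $U_i$ except $U_r$. Then $\theta^r$ and $\theta$ are each uniform on a cube of side $2\rho_r$ in one leaf of $G_{r-1}$. Their densities in $(t,s')$ are at most $C\rho_r^{-d}$. The segment joining them is tangent to $G_r\subset F_{r,j}$. So they have the same $s$, and their $t$-coordinates differ by at most $C\rho_{r+1}$. Comparing $p_j$ with $p_j^\eta$ at both points gives

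$$\mathbb E\big[\,|p_j(\theta)-p_j(\theta^r)|\ \big|\ U_{<r}\big]\le C\rho_r^{-d}\eta^a+C\rho_{r+1}/\eta.$$

Take $\eta=\rho_{r+1}^{1/2}$ and sum over $j$. The first hypothesis of Lemma 11 holds with

$$\eta_r=C_0\,\rho_r^{-d}\rho_{r+1}^{a/2}.$$

Now put $\gamma=a/(2d+2)$, $\rho_{r+1}=\rho_r^{1/\gamma}$, and $\rho_1=1/(C_1n)$ with $C_1$ large. Then $\eta_r=C_0\rho_r$, and

$$n\sum_r\eta_r\le2C_0/C_1\le1/4.$$

Given $U_{\le R}$, the bound on $\partial_1\psi$ shows that any interval of length $2\epsilon$ contains $\psi(\theta)$ with probability at most $C\epsilon/\rho_{R+1}$. By Lemma 11, an accurate protocol must have

$$\epsilon\ge c\rho_{R+1}=c\,(C_1n)^{-\gamma^{-R}}.$$

Rearranging gives $n\ge c\,\epsilon^{-\gamma^R}$. $\square$

### Proof of Theorem 2

With one type, $N_{1,1}\subset G_1$ generically. Hence $N_{2,1}=N_{1,1}$ and $G_2=G_1$, so the depth is one or infinite. Let $W(z,\cdot)$ be the fields (6) for $r=1$. If they all annihilate $\psi$, so do their brackets. Thus the depth is one exactly when $\nabla\psi$ is generically orthogonal to $\ker\partial_\theta f$.

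Lemma 9 gives the upper bound. For the lower bound, assume infinite depth.

*An adapted frame.* Let $\mathcal D^v$ be the $\mathbb K$-span of the brackets of length at most $v$ of the fields $W(z,\cdot)$. Choose a basis $V_1,\dots,V_e$ of $G_1$ such that $V_i$ is a bracket of length $v_i$ and $\{V_i:v_i\le v\}$ is a basis of $\mathcal D^v$ for every $v$. We may take $v_1=1$ and $V_1\psi\not\equiv0$.

Choose an interior point $\theta^0$ of $\Theta$ where the $V_i$ are independent and $V_1\psi\ne0$. Near it,

$$[V_i,V_l]=\sum_{p:\,v_p\le v_i+v_l}c_{il}^pV_p,\qquad W(z,\cdot)=\sum_{i:\,v_i=1}b_i(z,\cdot)V_i,$$

with analytic coefficients.

*Rescaled charts.* Put $Z_i=\rho^{v_i}V_i$. Let $\Phi(t)=\Phi_{\bar\theta,\rho}(t)$ be the time-one flow of $\sum_it_iZ_i$, started at $\bar\theta$. Here $\bar\theta$ ranges over a small closed ball around $\theta^0$, $\rho\in[0,1]$, and $t\in B_{2t_0}$ for a small constant $t_0$.

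The structure functions of the $Z_i$ are $\rho^{v_i+v_l-v_p}c_{il}^p$. The exponents are nonnegative integers, so these functions are analytic also at $\rho=0$. Define a matrix $\mathsf C(\tau)$ and solve a linear equation for $\mathsf B(\tau)$:

$$\mathsf C_{pl}(\tau)=\sum_it_i\,\rho^{v_i+v_l-v_p}\,c_{il}^p(\Phi(\tau t)),\qquad\mathsf B'=I-\mathsf C\mathsf B,\qquad\mathsf B(0)=0.$$

Using $[Z_i,Z_l]=DZ_l\,Z_i-DZ_i\,Z_l$, one checks that $y(\tau)=\sum_p\mathsf B_{pl}(\tau)Z_p(\Phi(\tau t))$ solves

$$y'=Z_l+\sum_it_i\,DZ_i\,y,\qquad y(0)=0.$$

This is the variational equation for $\partial_{t_l}[\Phi(\tau t)]$. Therefore

$$\partial_{t_l}\Phi=\sum_p\mathsf A_{pl}\,Z_p\circ\Phi,\qquad\mathsf A=\mathsf B(1)=I+O(|t|), \tag{10}$$

and $\mathsf A$ is analytic in $(t,\bar\theta,\rho)$.

For small $t_0$, the columns $\widetilde Z_i$ of $\mathsf A^{-1}$ form an analytic frame on $B_{2t_0}$, with $d\Phi\,\widetilde Z_i=Z_i\circ\Phi$. Define

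$$\widetilde W(z,t)=\sum_{i:\,v_i=1}b_i(z,\Phi(t))\,\widetilde Z_i(t).$$

This field is $\Phi$-related to $\rho W(z,\cdot)$. For $\rho>0$, the map $\Phi$ is an immersion. So the bracket expression that defines $V_i$, applied to the fields $\widetilde W$, equals $\widetilde Z_i$. By continuity this also holds at $\rho=0$.

After scaling $t$ by $t_0$, Lemma 10 applies with $s=(\bar\theta,\rho)$. It bounds $p_\varphi\circ\Phi$ with constants independent of the query, the center, and the scale.

*The prior.* Let $U_r$ be uniform on $B_{t_0/2}$. For small $\beta>0$, put

$$\theta^r=\Phi_{\theta^{r-1},\,\beta^r}(U_r).$$

All these points lie within $O(\beta)$ of $\theta^0$. Condition on every $U_i$ except $U_r$, and let $\Phi=\Phi_{\theta^{r-1},\beta^r}$. In this chart, step $r'>r$ is the time-one flow of

$$\sum_i\beta^{(r'-r)v_i}\,U_{r',i}\,\widetilde Z_i.$$

The $C^1$ norms of these fields sum to $O(\beta)$. Hence $\theta=\Phi(\Psi(U_r))$, where $\Psi$ embeds $B_{t_0/2}$ in $B_{t_0}$, moves points by $O(\beta)$, and has Jacobian at least $1/2$.

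Both $U_r$ and $\Psi(U_r)$ have bounded densities. Lemma 10 with $\eta=\beta^{1/2}$ therefore gives the first hypothesis of Lemma 11, with $\eta_r=C\beta^{a/2}$.

A protocol has at most $n$ nonempty rounds, so we may assume $R\le n$. Take $\beta=(C_1n^2)^{-2/a}$ with $C_1$ large. Then $n\sum_r\eta_r\le1/4$.

By (10), $|\partial_{t_1}(\psi\circ\Phi_{\bar\theta,\rho})|\ge c\rho$ when $t_0$ and the ball are small. Lemma 11 thus forces $\epsilon\ge c\beta^{R+1}$. Rearranging gives $n\ge c\,\epsilon^{-a/(4R+4)}$. $\square$

### Proof of Corollary 3

Stack the $N$ covariates and responses into one observation. By (R3), the gradients $\nabla_\theta f(x,\theta)$, $x\in\mathcal X$, span $\mathbb R^d$ at generic $\theta$.

If $N\ge d$, some choice of $N$ gradients spans $\mathbb R^d$. If $N<d$, some choice of $N$ gradients together with $\nabla\psi(\theta)$ is linearly independent. In each case a minor is nonzero at one point, hence generically. Apply Theorem 2. $\square$

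### Proof of Theorem 4

(a) Suppose $G_{r-1}=\operatorname{span}\{\partial_r,\dots,\partial_d\}$. For $j<r$, the kernel in (2) is all of $G_{r-1}$. For $j=r$, it is $\operatorname{span}\{\partial_{r+1},\dots,\partial_d\}$. For $j>r$, it contains $\partial_{j-1}-x\partial_j$ and the remaining coordinate fields of $G_{r-1}$. These span $G_{r-1}$ as $x$ varies. Thus $G_r=\operatorname{span}\{\partial_{r+1},\dots,\partial_d\}$, and the claim follows by induction.

(b) The kernel for type $j$ is spanned by $\partial_j+x(\partial_{j+1}+\theta_j\partial_{j+2})$. Since

$$[\partial_j,\ \partial_{j+1}+\theta_j\partial_{j+2}]=\partial_{j+2},$$

we have $G_1=\mathbb R^3$, and every target has infinite depth. By Theorem 1(c), polylogarithmic sample size requires $\gamma^R\log(1/\sigma)=O(\log\log(1/\sigma))$. This gives the lower bound on $R$.

For the upper bound, suppose the center knows $\bar\theta\in[-1/4,1/4]^3$ with $\|\bar\theta-\theta\|_\infty\le\rho$. An agent of type $j$ can compute

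$$Y_2-\bar\theta_jY_1-\tfrac12X\bar\theta_j^2=\theta_{j+2}-\bar\theta_j\theta_{j+1}-\tfrac12X(\theta_j-\bar\theta_j)^2+\xi_2-\bar\theta_j\xi_1.$$

The linear map $\theta\mapsto(\theta_{j+2}-\bar\theta_j\theta_{j+1})_j$ has an inverse of norm at most $4/3$ in the supremum norm. By Lemma 6 and projection onto the cube, one round replaces $\rho$ by $\rho'=C_2\max\{\rho^2,\sigma\}$. It uses $O(\log(2/\rho')+\log(1/\delta'))$ agents and fails with probability at most $\delta'$.

Start with $C_2\rho\le1/2$, using Lemma 7. Then $C_2\rho$ is squared in each round until $\rho=O(\sigma)$. This takes $\log_2\log(1/\sigma)+O(1)$ rounds. With $\delta'=2^{-r}/100$, round $r$ costs $O(2^r)$ agents, so the total is $O(\log(1/\sigma))$.

In one last round the bias is $O(\sigma^2)$. Lemma 6 then gives accuracy $c\sigma$ with $O(\log(1/\sigma))$ more agents. $\square$

## E Scope of the Lower Bounds

Theorem 1(c) and the lower bound of Theorem 2 use only that a query takes values in $[0,1]$. They therefore allow private randomness. They also hold for any known noise law that does not depend on $\theta$, including Gaussian noise, because the noise can be averaged into the query.

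The same proofs cover any finite-alphabet channel $Q$ with $\sum_o\sup Q(o\mid\cdot)\le\Lambda$. Write $Q(o\mid\cdot)=\lambda_o\varphi_o$, with $0\le\varphi_o\le1$ and $\sum_o\lambda_o\le\Lambda$. The coupling error in Lemma 11 grows by a factor of at most $\Lambda$. Both lower bounds then hold with $\Lambda n_R$ in place of $n_R$.

One may take $\Lambda=2^b$ for $b$-bit messages and $\Lambda=e^\alpha$ for $\alpha$-local differential privacy. In particular, messages of $o(\log(1/\sigma))$ bits cannot make up for a missing round.
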